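# Undecidability and aperiodicity in risk-sensitive control of translation invariant networks of linear quantum stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is concerned with the synthesis of linear time-invariant controllers, coherent or measurement-based, for translation invariant linear quantum networks with a quadratic-exponential functional (QEF) as the cost. We show that feasibility of this problem is algorithmically undecidable in two formulations. First, on a lattice of any dimension $\nu\geqslant1$, no algorithm decides whether a translation invariant controller with absolutely summable coefficients can meet the spectral condition of the frequency-domain formula for the QEF rate. Second, when the rate is defined through finite fragments of the lattice and the controller has arbitrary spatial structure, every set of Wang tiles gives a network whose finite-cost controllers encode its tilings. On the planar lattice, the existence of a finite-cost controller is therefore undecidable, and some networks admit only aperiodic, or only noncomputable, finite-cost controllers. In this planar setting, neither the largest admissible risk sensitivity nor the optimal large deviations exponent can be computed within any constant factor. All the plants are stable arrays of passive cavities with rational finite-range weighting matrices.

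*Keywords:* Linear quantum stochastic network; translation invariance; quadratic-exponential functional; controller synthesis; undecidability; aperiodic tiling.

*AMS Subject Classification:* 81Q93, 81S25, 93B36, 93B50, 47B35, 03D35, 52C23.

## 1. Introduction

Translational symmetry is one of the main reasons why controllers for large networks can be designed at all. For classical linear systems on a lattice, Bamieh, Paganini and Dahleh [2] showed that quadratic control problems split into finite-dimensional problems, one for each spatial frequency. They also showed that induced-norm performance is not improved by controllers which break the symmetry. Feasibility in classical risk-sensitive control falls within this theory, since it amounts to an $\mathcal H_\infty$ bound and is tested by Riccati equations [3].

Vladimirov and Petersen [1] developed the corresponding performance analysis for lattices of open quantum harmonic oscillators, governed by linear quantum stochastic differential equations (QSDEs) [4]. Their criterion is the growth rate, per unit time and per site, of the quadratic-exponential functional (QEF) [5, 6] of a large fragment of the network. They derived a frequency-domain formula for this rate under a spectral condition and proposed minimizing the rate by feedback, so as to suppress large deviations. For a single oscillator, first-order necessary conditions of optimality are known for measurement-based [7] and coherent [8] controllers. These works leave open how to find out whether a controller of finite cost exists.

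The present paper shows that, for networks, there is no general method for doing so. The controllers are linear and time-invariant throughout, and their order and range are not restricted.

- **Translation invariant controllers** (Theorem 1 and Corollary 1). For controllers with summable coefficients, as in [1], it is undecidable whether the spectral condition can be met. This holds in every lattice dimension, including chains.
- **Controllers of arbitrary spatial structure** (Theorem 3 and Corollary 2). For the rate defined through finite fragments, any tiling problem can be turned into a feasibility problem. In dimension two, feasibility is undecidable and can require aperiodic or noncomputable controllers. The actual large deviations exponents of these controllers exceed those of all periodic ones by a prescribed factor.

Both results cover coherent and measurement-based feedback at once. The difficulty thus comes from the criterion, and not from the physical realizability (PR) constraints on quantum controllers. Feedback changes the two-point commutators of the penalized variables, and this makes the set of feasible controllers nonconvex. The first theorem gives this set an arbitrary fundamental group. The second rests on general upper and lower bounds for the QEF in terms of a commutator norm (Theorem 2).

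Undecidable problems are known in classical systems theory [9], in quantum control with a finite set of control actions [10], and for spectral gaps [11] and mixing [12] of quantum spin lattices. Those results do not concern the synthesis of linear controllers for linear Gaussian quantum plants. We use the undecidability of the word problem [15] and of the tiling problem [16–18], the latter also being an ingredient of [11]. Homotopy theory was used to obtain undecidability of robust feasibility, for systems of equations, by Franek and Krčál [13]. The determinant formula and the Riccati equation in Appendix A are due to [1, 6].

The material is arranged as follows. Section 2 specifies the control problems. Section 3 describes the plants and controllers used in the constructions. Section 4 treats the spectral condition. Section 5 states the commutator bounds, and Section 6 applies them to finite fragments. Section 7 discusses the scope of the results. Two of the proofs are given in Appendices A and B.

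## 2. Quantum Networks, Controllers and Performance Criteria

The plant is a network on $\mathbb Z^\nu$ in the sense of [1], equipped with a control input:
$$
\mathrm dX=AX\,\mathrm dt+B\,\mathrm dW+B'\mathrm dv,\qquad \mathrm dy=CX\,\mathrm dt+D\,\mathrm dW,\qquad Z=SX. \tag{2.1}
$$
Here, $W$ is a vacuum field, $v$ is the control field, $y$ is the accessible output, and $Z=(Z_j)_{j\in\mathbb Z^\nu}$ is the penalized process. The matrices are real and block Toeplitz, and the plant is physically realizable and stable. We call it *finitely specified* if all its matrices have finite range and rational entries.

Every field splits into position and momentum quadratures, $W=(W^x,W^p)$, with the commutation matrix
$$
J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
$$
Transfer functions act on the white noises $\dot W$, and all processes are taken in the stationary regime.

A *controller* has its own vacuum field $W_c$. It is a bounded real linear time-invariant operator $\mathcal K:(\dot y,\dot W_c)\mapsto\dot v$ between spaces of square integrable functions on $\mathbb Z^\nu\times\mathbb R$ with two properties: $\mathcal KJ\mathcal K^*=J$, and its transfer function between any two sites is continuous on the imaginary axis. This covers stable coherent networks and stable classical filters driven by linear measurements.

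A controller is *Toeplitz* if it is given by a transfer function which is continuous in the spatial and temporal frequencies $(\sigma,\lambda)\in\mathbb T^\nu\times\mathbb R$. Every stable network with absolutely summable block Toeplitz matrices, as assumed in [1], is of this kind.

In all the plants below, $y$ does not depend on $v$. Hence, the loop is well posed and stable, and
$$
Z=F\begin{bmatrix}\dot W\\ \dot W_c\end{bmatrix},\qquad \Phi:=FF^*,\qquad \Psi:=FJF^*,\qquad H:=i\Psi \tag{2.2}
$$
with a bounded operator $F$.

For a Toeplitz controller, the objects in (2.2) are matrix-valued functions of $(\sigma,\lambda)$. The frequency-domain QEF rate of [1] is
$$
-\frac1{2(2\pi)^{\nu+1}}\int_{\mathbb T^\nu\times\mathbb R}\ln\det\big(\cos(\theta\Psi)-\theta\Phi\,\mathrm{sinc}(\theta\Psi)\big)\,\mathrm d\sigma\,\mathrm d\lambda . \tag{2.3}
$$
It is considered there under the *spectral condition* $\theta\sup\lambda_{\max}(\Phi\,\mathrm{tanc}(\theta\Psi))<1$, whose single-oscillator version is the constraint of the control problem in [8]. Since $F$ is continuous and vanishes as $|\lambda|\to\infty$, this condition is equivalent to
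$$
\Phi\prec H\coth(\theta H)\qquad\text{at every }(\sigma,\lambda). \tag{2.4}
$$
Removable singularities of functions of $H$ are always filled in by continuity.

For an arbitrary controller, a finite set $G\subset\mathbb Z^\nu$ and a horizon $T>0$, let
$$
Q_{G,T}:=\frac12\int_0^T\sum_{j\in G}Z_j(t)^{\mathrm T}Z_j(t)\,\mathrm dt,\qquad \Xi_{\theta,G,T}:=\mathbf E\,\mathrm e^{\theta Q_{G,T}} .
$$
The *finite-fragment rate* is
$$
\Upsilon(\theta):=\limsup_{G\to\infty}\ \limsup_{T\to+\infty}\frac{\ln\Xi_{\theta,G,T}}{T\#G}. \tag{2.5}
$$
As in [1], $G\to\infty$ means that $\#(G\setminus(G+\ell))/\#G\to0$ for every $\ell\in\mathbb Z^\nu$. In particular, growing cubes in any position are allowed.

The quantities (2.3) and (2.5) are identified in [1] under additional hypotheses. We neither assume these hypotheses nor use that identification, and we treat the two criteria separately.

## 3. Networks of Cavity Chains

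A cavity with decay rate $\omega>0$ has one position-momentum pair $c$, an input $w$ and an output $w'$:
$$
\mathrm dc=-\omega c\,\mathrm dt-\sqrt{2\omega}\,\mathrm dw,\qquad \mathrm dw'=\sqrt{2\omega}\,c\,\mathrm dt+\mathrm dw .
$$
It is stable and physically realizable. We use the rates $\omega_n:=2\cdot4^{-n}$, $n\geqslant0$, for which the coefficients are rational.

A cascade of cavities acts on both quadratures by the all-pass function $\prod\frac{s-\omega}{s+\omega}$. The transfer function from the input to the $n$th cavity has exactly the first $n$ poles of the cascade. These functions therefore form a basis of the strictly proper rational functions with the denominator $\prod(s+\omega)$.

At each lattice site we place:

- one chain driven by a vacuum channel $W_1$, with the all-pass function $\varphi$, whose output is $y$;
- further chains driven by a vacuum field $W_2$, whose outputs are discarded;
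- $m$ cavities of rate $2$ driven by the channels of $v$.

Let $\mathcal R$ be the set of finite sums $\sum_\ell\mathrm e^{-i\ell^{\mathrm T}\sigma}r_\ell(s)$, where the $r_\ell$ are strictly proper rational functions over $\mathbb Q$ with poles among the $-\omega_n$. Put $a(s):=2/(s+2)$. Take any matrices $M,M'$ over $\mathcal R$, any trigonometric polynomial matrix $L$ with rational coefficients, and any positive integer $N$. With suitable chains, a rational finite-range weighting matrix $S$ then gives
$$
Z=M\dot W_1^p+M'\dot W_2+Lu,\qquad u:=\frac aN\dot v^x,\qquad \dot y=\varphi\dot W_1 . \tag{3.1}
$$

For any controller, we define its *gain* $K$ by
$$
u=K\dot W_1^x+(\text{terms in }\dot W_1^p\text{ and }\dot W_c). \tag{3.2}
$$
The entries of $u$ commute with each other at all times, because $\mathcal KJ\mathcal K^*=J$.

The controllers that we construct are stable classical filters of the homodyne record $y^x$:
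$$
\mathrm d\xi=A_c\xi\,\mathrm dt+B_c\,\mathrm dy^x,\qquad \mathrm dv^x=C_c\xi\,\mathrm dt+\mathrm dW_c^x,\qquad \mathrm dv^p=\mathrm dW_c^p . \tag{3.3}
$$
Each has a *coherent version*, obtained by adding a vacuum field $W_d$ in the manner of [14]. We add $\varepsilon\,\mathrm dW_d^x$ to $\mathrm d\xi$ and introduce the conjugate momenta $\xi'$ by
$$
\mathrm d\xi'=-\xi'\,\mathrm dt-C_c^{\mathrm T}\mathrm dW_c^p+\varepsilon^{-1}(I-A_c^{\mathrm T})\,\mathrm dW_d^p .
$$
Direct substitution shows that the resulting stable network satisfies the PR conditions of [1] with the commutation matrix $J$.

Write $C_c(sI-A_c)^{-1}B_c=NK_c$. In both versions, $K=a\varphi K_c$. For small $\varepsilon$, the remaining terms in (3.2) are $a/N$ times an operator of norm at most $2$.

**Lemma 1.** *Let $M(\sigma,\lambda)$ be a continuous compactly supported matrix-valued function with $M(-\sigma,-\lambda)=\overline{M(\sigma,\lambda)}$, and let $b(s):=\frac{s-2}{s+2}$. For any $\varepsilon>0$, there exist an integer $n$ and a matrix $\widehat M$ over $\mathcal R$ such that $\|b^{-n}\widehat M-M\|_\infty<\varepsilon$. Identically zero entries of $M$ remain zero in $\widehat M$. If $M$ is computable, then $\widehat M$ can be computed.* □

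*Proof.* The ratio $M/a$ is a continuous function of $(\sigma,b(i\lambda))$ on a torus of dimension $\nu+1$, and its Fourier coefficients are real. Approximate it uniformly by a Fejér mean of some degree $n$, round the coefficients to rational numbers, and multiply by $ab^n$. ∎

## 4. Spectral Condition for Translation Invariant Controllers

In this section, $\theta=1$. Other values correspond to rescaling $S$.

**Theorem 1.** *Let $\nu\geqslant1$, and let $\mathcal Y$ be a finite connected simplicial complex. There is an algorithm which maps every closed edge path $\gamma$ in $\mathcal Y$ to a finitely specified plant of the form (3.1) for which the following are equivalent:*

1. *$\gamma$ is contractible in $\mathcal Y$;*
2. *some Toeplitz controller satisfies the spectral condition (2.4);*
3. *some Toeplitz controller (3.3) of finite range and finite order per site satisfies (2.4), and so does its coherent version.* □

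By the Novikov–Boone theorem [15], there is a finitely presented group with an unsolvable word problem. Taking a triangulation of its presentation complex as $\mathcal Y$ gives the following.

**Corollary 1.** *For every $\nu\geqslant1$, no algorithm decides whether a finitely specified plant admits a Toeplitz controller satisfying the spectral condition. The same holds if the Toeplitz controller is required to be coherent, to be measurement-based, or to have finite range.* □

The proof uses the function
$$
f(z):=\sqrt z\coth\sqrt z=1+2\sum_{k\geqslant1}\frac z{z+\pi^2k^2},
$$
in terms of which (2.4) reads $\Phi\prec f(H^2)$. For a matrix $\Lambda\succcurlyeq0$, a vector $z$ and $R_k:=(\Lambda+\pi^2k^2I)^{-1}$, the Sherman–Morrison formula gives
$$
f(\Lambda+zz^*)=f(\Lambda)+2\sum_{k\geqslant1}\pi^2k^2\,\frac{R_kzz^*R_k}{1+z^*R_kz}. \tag{4.1}
$$
The next lemma shows that the terms of this series can be tuned almost independently. A single matrix inequality can therefore impose many unrelated constraints.

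**Lemma 2.** *Let $P_1,\ldots,P_r$ be positive semi-definite matrices of order $m$, and let $\epsilon>0$. There exist a rational diagonal matrix $0\preccurlyeq\Lambda\preccurlyeq\frac12I$, a real rational matrix $E$, and a matrix $V$ over $\mathbb Q(i)$ of full column rank, such that*
$$
\mathcal L(q):=\frac12\sum_{k\geqslant1}\pi^2k^2R_kEqq^*E^{\mathrm T}R_k-Eqq^*E^{\mathrm T}
$$
*satisfies*
$$
\big\|V^*\mathcal L(q)V-\mathrm{diag}(-qq^*,\,q^*P_1q,\ldots,q^*P_rq)\big\|\leqslant\epsilon|q|^2,\qquad q\in\mathbb C^m. \tag{4.2}
$$
□

*Proof.* We have $V^*\mathcal L(q)V=\sum_{k\geqslant1}T_kqq^*T_k^*-T_0qq^*T_0^*$, where
$$
T_0:=V^*E,\qquad T_k:=\frac{\pi k}{\sqrt2}V^*R_kE .
$$
This expression is continuous in $(T_k)_{k\geqslant0}\in\ell^2$, uniformly over $|q|=1$.

It equals the target in (4.2) for the following finitely supported sequence of $((m+r)\times m)$-matrices. The matrix $T_0$ has $I_m$ on top and zeros below. For each $l$ and each row of $P_l^{1/2}$, one further matrix has that row in position $m+l$ and zeros elsewhere. It remains to approximate this sequence.

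Take
$$
\Lambda=\mathrm{diag}(\mu_1I_m,\ldots,\mu_nI_m,0),\qquad E^{\mathrm T}=[I_m\ \cdots\ I_m\ \ 0],\qquad V^*=[V_1\ \cdots\ V_n\ \ I_{m+r}].
$$
Then $T_k=\sum_js_k(\mu_j)V_j$, where $s_0(\mu):=1$ and $s_k(\mu):=\frac{\pi k}{\sqrt2(\mu+\pi^2k^2)}$.

The sequences $s(\mu)$ with rational $\mu\in(0,\frac12)$ span a dense subspace of $\ell^2$. Indeed, if $c\in\ell^2$ annihilates them, then the meromorphic function $\sum_kc_ks_k(\mu)$ vanishes identically. Its residues give $c_k=0$ for $k\geqslant1$, and then $c_0=0$. Applying this density entrywise and rounding the matrices $V_j$ completes the proof. ∎

*Proof of Theorem 1.* The implication $3\Rightarrow2$ is trivial. Every constant below depends only on $\mathcal Y$, can be taken computable, and is built into the algorithm.

*Step 1: contractibility as a system of inequalities.* Let $m$ be the number of vertices of $\mathcal Y$. Realize $\mathcal Y$ in the standard simplex of $\mathbb R^m$ and normalize its points to unit length. This embeds $\mathcal Y$ in the projective space of $\mathbb C^m$, with the metric $d(q,c):=\sqrt{1-|c^*q|^2}$ on unit vectors.

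Fix a rational $\epsilon\in(0,\frac1{30})$ such that the closed $5\sqrt\epsilon$-neighbourhood of $\mathcal Y$ retracts onto $\mathcal Y$. Let $c_1,\ldots,c_{r-1}$ be a $\sqrt\epsilon$-net in the projective space. Put $P_l:=I-c_lc_l^*$ for $l<r$, and $P_r:=I$.

Let $\mathcal D:=[1,2]^2$, and let $\mathcal D_0$ be the concentric square of half the size. Parameterize $\gamma$ by $\partial\mathcal D$ and extend it to the collar between the two squares, constantly along the rays from the centre. Let $w:\mathcal D\to[0,1]$ be piecewise linear, with $w=0$ on $\mathcal D_0$ and $w=1$ on $\partial\mathcal D$. Define $\beta_r:=1$ and
$$
\beta_l(\tau):=(1-w(\tau))\,d(c_l,\mathcal Y)^2+w(\tau)\,d(c_l,\gamma(\tau))^2,\qquad l<r,\quad \tau\in\mathcal D .
$$

If $\gamma$ is contractible, it extends from the collar to a continuous map $q:\mathcal D\to\mathcal Y$. This map satisfies
$$
|q|=1,\qquad q^*P_lq\geqslant\beta_l\quad(l=1,\ldots,r). \tag{4.3}
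$$

Conversely, suppose a continuous map $q:\mathcal D\to\mathbb C^m$ satisfies
$$
|q|=1,\qquad q^*P_lq\geqslant\beta_l-14\epsilon\quad(l=1,\ldots,r). \tag{4.4}
$$
For a given $\tau$, choose $l$ with $d(q(\tau),c_l)\leqslant\sqrt\epsilon$. Then $\beta_l(\tau)\leqslant15\epsilon$. Hence, $d(q(\tau),\mathcal Y)\leqslant5\sqrt\epsilon$ everywhere, and $d(q(\tau),\gamma(\tau))\leqslant5\sqrt\epsilon<1$ on $\partial\mathcal D$. Joining $\gamma$ to $q|_{\partial\mathcal D}$ by shortest geodesics and applying the retraction shows that $\gamma$ is contractible.

*Step 2: a model at one frequency.* Take $\Lambda,E,V$ from Lemma 2. For $\beta\in[0,1]^r$, let
$$
\mathsf B(\beta):=V(V^*V)^{-1}\big(\mathrm{diag}(I_m,-\beta)+2\epsilon I\big)(V^*V)^{-1}V^*+c\,P_\perp,
$$
where $P_\perp$ is the orthogonal projection onto $\ker V^*$.

The pairs $(\beta,q)$ satisfying (4.3) form a compact set. On this set, (4.2) gives $V^*(\mathsf B(\beta)+\mathcal L(q))V\succcurlyeq\epsilon I$. By the Schur complement criterion, a sufficiently large constant $c$ makes
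$$
\mathsf B(\beta)+\mathcal L(q)\succ0\qquad\text{whenever (4.3) holds}. \tag{4.5}
$$

With a small rational $\rho>0$ and $W_2=(W_3,W_4)$, consider the model $Z=(Z',Z'')$ given by
$$
Z'=\rho Eu+\Lambda^{1/4}\dot W_3^x+\big(f(\Lambda)-\Lambda^{1/2}-\rho^2\mathsf B(\beta)\big)^{1/2}\dot W_4^x,\qquad
Z''=\begin{bmatrix}\frac12\dot W_1^p\\ \Lambda^{1/4}\dot W_3^p\end{bmatrix}. \tag{4.6}
$$
The square root exists for small $\rho$, since $f(\Lambda)\succcurlyeq I\succ\Lambda^{1/2}$.

For $u=q\dot W_1^x$, the matrix $\Phi$ is block diagonal. The matrix $\Psi$ has zero diagonal blocks and the off-diagonal block $Y:=[\frac\rho2Eq\ \ \Lambda^{1/2}]$. Hence,
$$
f(H^2)=\mathrm{diag}(f(YY^*),f(Y^*Y)).
$$
The second diagonal block of $\Phi$ is less than $I$, so it satisfies (2.4). By (4.1), the first diagonal block of $f(H^2)-\Phi$ is
$$
\rho^2\big(\mathsf B(\beta)+\mathcal L(q)+O(\rho^2)\big).
$$
In view of (4.5), we can fix $\rho$ so that the model satisfies (2.4) whenever (4.3) holds.

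Multiplying the whole transfer matrix by $\chi\in[0,1]$ amounts to decreasing $\theta$, which preserves (2.4). By compactness, (2.4) also survives all perturbations of these matrices, including added columns, whose norm is below a fixed tolerance.

*Step 3: the plant.* Regard $\tau=(\sigma_1,\lambda)$ as a pair of frequencies. Extend $\beta$ from $\mathcal D$ by the nearest-point projection. Take a continuous cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $\mathcal D$ and supported in $[\frac12,\frac52]^2$.

Multiply the noise coefficients in (4.6), evaluated at $\beta(\tau)$, by $\chi(\tau)$. Define them at $-\tau$ by complex conjugation. Lemma 1 approximates them, up to a scalar all-pass factor, by matrices $M,M'$ over $\mathcal R$. Together with the constant matrix $L$ formed from $\rho E$ and a large $N$, this gives a plant (3.1). The accuracy and $N$ are fixed as required in Steps 4 and 5.

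*Step 4: $1\Rightarrow3$.* Let $q$ satisfy (4.3), and extend $\chi q$ in the same way. By Lemma 1, approximate $\chi q/a$, up to an all-pass factor, by $K_c$ over $\mathcal R$, and use the controller (3.3).

The all-pass factors do not affect (2.4). Multiplying $W_1$ or $W_2$ by a unimodular scalar leaves $\Phi$ and $\Psi$ unchanged. The remaining phase is removed by multiplying the first entry of $Z''$ by a unimodular scalar, which is a unitary conjugation of (2.4).

After these changes, the closed-loop transfer matrix differs from $\chi$ times that of the model by the approximation errors and by $O(1/N)$. Both are made smaller than the tolerance of Step 2. The same argument applies to the coherent version.

*Step 5: $2\Rightarrow1$.* Let a Toeplitz controller satisfy (2.4). Its gain is a continuous function $K:\mathcal D\to\mathbb C^m$, where any other spatial frequencies are set to zero.

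Since $u$ is self-commuting, the diagonal blocks of $\Psi$ still vanish. Its off-diagonal block $Y$ satisfies
$$
YY^*=\widehat\Lambda+\rho^2|\mu|^2EKK^*E^{\mathrm T},
$$
and the first diagonal block of $\Phi$ is at least $\widehat\Phi+\rho^2EKK^*E^{\mathrm T}$. Here, $\widehat\Lambda$, $|\mu|$ and $\widehat\Phi$ do not depend on the controller. On $\mathcal D$, they approximate $\Lambda$, $\frac12$ and $f(\Lambda)-\rho^2\mathsf B(\beta)$, respectively.

Apply (4.1) to the first diagonal block of (2.4) and drop the denominators, which are at least $1$. The resulting series is quadratic in $K$ and continuous in $\widehat\Lambda$. For a sufficiently accurate approximation in Step 3, chosen independently of $K$, it follows that
$$
V^*(\mathsf B(\beta)+\mathcal L(K))V\succcurlyeq-\epsilon(1+|K|^2)I .
$$
By (4.2),
$$
\mathrm{diag}\big(I-KK^*,\ K^*P_1K-\beta_1,\ldots,K^*P_rK-\beta_r\big)\succcurlyeq-(3\epsilon+2\epsilon|K|^2)I .
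$$
The first block gives $|K|^2\leqslant1+7\epsilon$. The others then give $K^*P_lK\geqslant\beta_l-7\epsilon$, and the case $l=r$ shows that $K\neq0$. Therefore, $q:=K/|K|$ is continuous and satisfies (4.4). By Step 1, $\gamma$ is contractible. ∎

The obstruction in Theorem 1 cannot be seen at any single spatial frequency. For a fixed $\sigma$, the inequalities (4.3) have to be solved only on a segment, and this is always possible because $\mathcal Y$ is connected. What can fail is a choice that is continuous in $\sigma$, as summability of the controller coefficients requires.

## 5. Commutator Bounds for the QEF

We now turn to the QEF itself. Let $F$ be a real Hilbert–Schmidt operator acting on a vacuum white noise $\dot W$, and put
$$
Q:=\tfrac12\|F\dot W\|^2,\qquad \delta(F):=\|JF^*F-F^*FJ\| .
$$
The number $\delta(F)$ measures the part of $Q$ that creates and annihilates pairs of quanta. Probabilities $\mathbf P$ refer to the distribution of $Q$ in the vacuum state.

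The variable $Q_{G,T}$ is of this form, with the closed-loop operator replaced by $F_{G,T}:=\chi_{G\times[0,T]}F$. Here and below, $\chi$ with a subscript denotes multiplication by an indicator function.

**Theorem 2.** *(a) If $\delta(F)>1$, then $\mathbf E\,\mathrm e^{Q}=+\infty$ and*
$$
\mathbf P(Q\geqslant r)\geqslant\tfrac1{24}\mathrm e^{-16r},\qquad r\geqslant0. \tag{5.1}
$$
*(b) If $\theta>0$ and $\theta\,\delta(F)<\frac12\mathrm e^{-4\theta\|F\|^2}$, then $\ln\mathbf E\,\mathrm e^{\theta Q}\leqslant2\theta\,\mathbf EQ$.* □

The proof is given in Appendix A and needs no nondegeneracy of the commutator kernel. The bounds suit networks because $F_{G,T}^*F_{G,T}$ is additive in $G$. Conditions on large fragments can therefore be subtracted from each other to produce conditions on individual sites.

## 6. Finite-Fragment Criterion and Lattice Tilings

Let $\mathbf e_1,\ldots,\mathbf e_\nu$ and $e_1,\ldots,e_m$ be the standard bases of $\mathbb Z^\nu$ and $\mathbb R^m$, with $m\geqslant2$. Let $C_1,\ldots,C_\nu$ be zero-one matrices of order $m$ which mark forbidden neighbours. A *tiling* is a map $\alpha:\mathbb Z^\nu\to\{1,\ldots,m\}$ such that $C_k(\alpha_j,\alpha_{j+\mathbf e_k})=0$ for all $j$ and $k$. Every set of Wang tiles is described in this way.

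We write $K_{jl}(0)\in\mathbb R^m$ for the zero-frequency value of the gain (3.2) from site $l$ to site $j$.

**Theorem 3.** *Given $\nu\geqslant1$, the matrices $C_1,\ldots,C_\nu$ and a rational $\kappa\geqslant1$, one can compute a finitely specified plant of the form (3.1) with the following properties.*

*(a) Every tiling gives a controller (3.3), without connections between sites, such that*
$$
\ln\Xi_{\theta,G,T}\leqslant2\theta\,\mathbf EQ_{G,T}\leqslant2\theta\,T\#G \tag{6.1}
$$
*for all $0<\theta\leqslant\kappa$, all finite $G$ and all $T>0$. The same holds for its coherent version.*

*(b) For every controller, at least one of the following holds:*

- *there is a tiling $\alpha$ such that each $K_{jj}(0)$ is within distance $\frac1{10}$ of $e_{\alpha_j}$ or $-e_{\alpha_j}$;*
- *for every sufficiently large $\ell$, there is a cube $G$ of side $\ell$ such that, for all sufficiently large $T$, $\Xi_{1,G,T}=+\infty$ and $Q_{G,T}$ satisfies (5.1).* □

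Theorem 3 also applies to the actual tail probabilities, which the QEF is intended to bound. For a given controller, define the large deviations exponent
$$
\mathcal I:=-\limsup_{G\to\infty}\ \limsup_{T\to+\infty}\frac{\ln\mathbf P(Q_{G,T}\geqslant4T\#G)}{T\#G}.
$$
By the Markov inequality, a controller from (a) satisfies
$$
\Upsilon(\kappa)\leqslant2\kappa,\qquad \mathcal I\geqslant2\kappa. \tag{6.2}
$$
The second alternative in (b) implies
$$
\Upsilon(1)=+\infty,\qquad \mathcal I\leqslant64 . \tag{6.3}
$$

**Corollary 2.** *Let $\nu=2$, and let $\kappa\geqslant1$ be rational.*

1. *No algorithm distinguishes the finitely specified plants for which some controller satisfies (6.2) from those for which every controller satisfies (6.3). In particular, neither the supremum of $\mathcal I$ over controllers nor the supremum of the values of $\theta$ admitting a finite rate can be computed within any constant factor.*
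2. *There is a finitely specified plant for which some controller satisfies (6.2), while every controller invariant under a nonzero lattice translation satisfies (6.3).*
3. *There is a finitely specified plant for which some controller satisfies (6.2), while every controller with a computable map $j\mapsto K_{jj}(0)$ satisfies (6.3).* □

*Proof.* The existence of a tiling by a given set of Wang tiles is undecidable [16]. There is a tile set which admits tilings, none of which has a nonzero period [16, 17]. There is also a tile set which admits tilings, none of which is computable [18]. In the first alternative of Theorem 3(b), the tiling is obtained by rounding $K_{jj}(0)$. It therefore inherits the periods and the computability of the controller. ∎

To prove Theorem 3, we encode the tiling rules in a quadratic form. Choose a finite set $\Omega\subset\mathbb Z^\nu$ consisting of $0,\mathbf e_1,\ldots,\mathbf e_\nu$ and one further point $w_{nn'}$ for each pair $1\leqslant n<n'\leqslant m$. Put $\epsilon:=1/(2\nu m)$. Define a symmetric matrix $\mathcal B$ on the vectors $z=(z_w)_{w\in\Omega}$, $z_w\in\mathbb R^m$, by
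$$
z^{\mathrm T}\mathcal Bz=\sum_{w\in\Omega}|z_w|^2+2\epsilon\sum_{n<n'}(z_{w_{nn'}})_n(z_{w_{nn'}})_{n'}+2\epsilon\sum_{k=1}^\nu z_0^{\mathrm T}C_kz_{\mathbf e_k}. \tag{6.4}
$$
Then $\frac12I\preccurlyeq\mathcal B\preccurlyeq\frac32I$. By the $LDL^{\mathrm T}$ factorization and the four-square theorem, $\mathcal B=\Gamma^{\mathrm T}\Gamma$ for a computable rational matrix $\Gamma$.

**Lemma 3.** *One can compute a rational $\eta\in(0,1)$ with the following property. Let $q_{jl}\in\mathbb R^m$ for $j,l\in\mathbb Z^\nu$, and put $z^{j,l}:=(q_{j+w,l})_{w\in\Omega}$. Suppose that*
$$
\big|(z^{j,l})^{\mathrm T}\mathcal Bz^{j,l'}-\mathbf 1_{\{l=l'\in j+\Omega\}}\big|\leqslant\eta\qquad\text{for all }j,l,l'. \tag{6.5}
$$
*Then there is a tiling $\alpha$ such that each $q_{jj}$ is within $\frac1{10}$ of $\pm e_{\alpha_j}$.* □

The proof is given in Appendix B.

*Proof of Theorem 3.* Let $h:=2^{\nu+1}/\eta$. Let the first chain have the rates $\omega_1,\ldots,\omega_N$, where $N$ is chosen below, and put
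$$
g(s):=\frac1N\sum_{n=1}^N\frac{\omega_n}{s+\omega_n}.
$$
The zeros of $\varphi$ cancel the poles of $g(-s)$, so that $\varphi(s)g(-s)\in\mathcal R$. The plant is
$$
Z_j=h\begin{bmatrix}\Gamma\,(u_{j+w})_{w\in\Omega}\\ (\zeta_{j+w})_{w\in\Omega}\end{bmatrix},\qquad \zeta_j:=\varphi(s)g(-s)\dot W_{1,j}^p . \tag{6.6}
$$

The filter $g$ satisfies $g(0)=\|g\|_\infty=1$, and its $\mathcal H_2$-norm is at most $1/N$. It is also close to its own time reversal. Indeed, on the imaginary axis,
$$
|\mathrm{Im}\,g|\leqslant\frac1N\sum_n\min\Big(\frac{\omega_n}{|\lambda|},\frac{|\lambda|}{\omega_n}\Big)\leqslant\frac8{3N},\qquad |(1-a)g|\leqslant\frac1{2N}\sum_n\omega_n\leqslant\frac1{3N}.
$$
Hence,
$$
\|a(s)g(s)-g(-s)\|_\infty\leqslant6/N. \tag{6.7}
$$

*Part (a).* Given a tiling $\alpha$, use (3.3) with $K_c=e_{\alpha_j}g$ at site $j$. Let $F^0$ be the operator obtained from (6.6) by replacing $u_j$ with $e_{\alpha_j}\varphi(s)g(-s)\dot W_{1,j}^x$.

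The last two sums in (6.4) vanish whenever each $z_w$ is a multiple of $e_{\alpha_{j+w}}$. Thus $(F^0_{G,T})^*F^0_{G,T}$ acts identically on the two quadratures of $W_1$ and does not mix them. It follows that $\delta(F^0_{G,T})=0$ for all $G$ and $T$, and that $\|F^0\|\leqslant h\sqrt{\#\Omega}$.

By (6.7) and the noise bound of Section 3,
$$
\|F-F^0\|\leqslant\frac{8h}N\sqrt{\tfrac32\#\Omega}.
$$
Therefore, $\|F_{G,T}\|=O(1)$ and $\delta(F_{G,T})=O(1/N)$. Also, $\zeta_j$ and $u_j$ have variances $O(N^{-2})$, so that $\mathbf EQ_{G,T}=O(N^{-2})\,T\#G$. The constants in these estimates are computable and do not depend on $\alpha$, $G$ or $T$. We can thus compute an $N$ for which Theorem 2(b) gives (6.1).

*Part (b).* Suppose the second alternative fails. By Theorem 2(a), there are then infinitely many $\ell$ such that every cube $G$ of side $\ell$ has $\delta(F_{G,T})\leqslant1$ for arbitrarily large $T$.

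Shift the time interval to $[-T/2,T/2]$ and pass to the strong limit. For these cubes, we obtain
$$
\|[J,\Pi_G]\|\leqslant1,\qquad \Pi_G:=F^*\chi_GF .
$$
For the cubes $G_w:=j+w+\{0,\ldots,\ell-1\}^\nu$ with $w\in\{0,1\}^\nu$, additivity in $G$ gives
$$
\sum_{w}(-1)^{w_1+\cdots+w_\nu}\,\Pi_{G_w}=\sum_{w}(-1)^{w_1+\cdots+w_\nu}\,\Pi_{\{j+\ell w\}} .
$$
The right-hand side converges strongly to $\Pi_{\{j\}}$ as $\ell\to\infty$. Consequently,
$$
\|[J,\Pi_{\{j\}}]\|\leqslant2^\nu\qquad\text{for every }j. \tag{6.8}
$$

Write $h^{-2}\Pi_{\{j\}}=\Pi_u+\Pi_\zeta$ according to the two blocks in (6.6). Each of the processes $u$ and $\zeta$ is self-commuting, so that $\Pi_uJ\Pi_u=\Pi_\zeta J\Pi_\zeta=0$. Hence, the self-adjoint operators
$$
Y_1:=\Pi_u-J\Pi_uJ^*,\qquad Y_2:=J\Pi_\zeta J^*-\Pi_\zeta
$$
have the positive parts $\Pi_u$ and $J\Pi_\zeta J^*$, respectively. Moreover, $\|Y_2\|\leqslant1$, and (6.8) gives $\|Y_1-Y_2\|\leqslant\varepsilon:=2^\nu/h^2<1$.

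For positive operators, $\|\sqrt{P}-\sqrt{P'}\|\leqslant\|P-P'\|^{1/2}$; see [19]. Applying this to $Y_1^2$ and $Y_2^2$ yields
$$
\|\Pi_u-J\Pi_\zeta J^*\|\leqslant\tfrac12\big(\varepsilon+\sqrt{3\varepsilon}\big)\leqslant2\sqrt\varepsilon\leqslant\eta .
$$
Take the entry of this operator between the channels $W_{1,l}^x$ and $W_{1,l'}^x$. It is a continuous function of the frequency. Since $g(0)=1$, evaluating it at zero gives (6.5) with $q_{jl}=K_{jl}(0)$. Lemma 3 now provides the first alternative. ∎

## 7. Conclusion

We have shown that feasibility of risk-sensitive control for translation invariant linear quantum networks is undecidable in two formulations. For the spectral condition and Toeplitz controllers, this happens already on a chain, and the obstruction is topological. For the finite-fragment rate, it happens on the planar lattice even when the controller may break the symmetry of the plant. There, a finitely specified plant can force every finite-cost controller to be aperiodic or noncomputable. Any general synthesis method must therefore restrict the plants, the controllers or the risk sensitivity.

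The two results have different scopes. Theorem 1 concerns the spectral condition and makes no claim that the rate (2.5) is finite. Theorem 3 detects infeasibility at the corners of large cubes and makes no claim about the integral (2.3). Neither theorem covers time-varying or nonlinear controllers. Decidability of the finite-fragment problem on a chain is left open.

## Appendix A. Proof of Theorem 2

In Steps 1–4, $F$ takes values in a finite-dimensional space. Let $\Phi$ and $H$ be as in (2.2), and let $\delta:=\delta(F)$.

*Step 1: the determinant formula.* Put
$$
D_\theta:=\cosh(\theta H)-\Phi\frac{\sinh(\theta H)}H,\qquad \psi(\theta):=-\tfrac12\ln\det D_\theta,
$$
$$
\theta_*:=\sup\{\theta>0:\ \Phi\prec H\coth(\theta H)\}.
$$
The function $\psi$ is real analytic on $(-\infty,\theta_*)$. If $\theta_*$ is finite, then $\psi\to+\infty$ at $\theta_*$.

For $\theta<0$, Mehler's formula shows that $\mathrm e^{\theta Q}$ has the Weyl symbol
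$$
(\det\cosh(\theta H))^{-1/2}\exp\Big(\tfrac12z^{\mathrm T}\frac{\tanh(\theta H)}Hz\Big).
$$
This includes the commuting variables associated with $\ker H$. Averaging over the Gaussian Wigner distribution with covariance $\Phi$ gives $\ln\mathbf E\,\mathrm e^{\theta Q}=\psi(\theta)$, which is the formula of [1, 6].

By Landau's theorem [20], the abscissa of convergence of the Laplace transform of a positive measure is a singular point of the transform. Hence, the formula holds for all $\theta<\theta_*$. By monotonicity, $\mathbf E\,\mathrm e^{\theta Q}=+\infty$ for $\theta\geqslant\theta_*$.

*Step 2: the bound $\theta_*\leqslant1/\delta$.* Let $P_\pm:=\frac12(I\pm iJ)$ and $\Phi_\pm:=FP_\pm F^*=\frac12(\Phi\pm H)$. By the polar decomposition,
$$
\delta=2\|P_+F^*FP_-\|=2\big\|\Phi_+^{1/2}\Phi_-^{1/2}\big\| .
$$
The square of the last norm equals both $\|\Phi_+^{1/2}\Phi_-\Phi_+^{1/2}\|$ and $\|\Phi_-^{1/2}\Phi_+\Phi_-^{1/2}\|$. It is therefore monotone in each of $\Phi_\pm$.

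For $0<\theta<\theta_*$,
$$
\Phi_\pm\preccurlyeq\tfrac12\big(H\coth(\theta H)\pm H\big)=\frac{H\mathrm e^{\pm\theta H}}{2\sinh(\theta H)} .
$$
It follows that $\delta\leqslant\|H/\sinh(\theta H)\|\leqslant1/\theta$. In particular, $\delta>1$ implies $\theta_*<1$, and hence $\mathbf E\,\mathrm e^Q=+\infty$.

*Step 3: the Riccati equation and part (b).* As in [1], the identity $D_\theta''=D_\theta H^2$ shows that $U:=-D_\theta^{-1}D_\theta'$ satisfies
$$
U'=U^2-H^2,\qquad U(0)=\Phi,\qquad \psi'=\tfrac12\mathrm{Tr}\,U
$$
on $[0,\theta_*)$. The Hermitian matrices $U_\pm:=\frac12(U\pm H)$ obey $U_\pm'=U_\mp U_\pm+U_\pm U_\mp$.

Define $F_\pm$ by $F_\pm'=U_\mp F_\pm$ and $F_\pm(0)=FP_\pm$. Uniqueness for linear differential equations gives $U_\pm=F_\pm F_\pm^*$. In particular, $U\succcurlyeq0$, and therefore
$$
\psi''=\tfrac12\mathrm{Tr}(U^2-H^2)\leqslant2(\psi')^2 . \tag{A.1}
$$

The operator $\Delta:=F_+^*F_-$ has $\|\Delta(0)\|=\delta/2$, and
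$$
F_+'=F_-\Delta^*,\qquad F_-'=F_+\Delta,\qquad \Delta'=F_+^*F_+\Delta+\Delta F_-^*F_- .
$$
Let $\varrho(\vartheta):=2\int_0^\vartheta\|\Delta\|$. Gronwall's inequality for $[F_+\ F_-]$, in the operator and Hilbert–Schmidt norms, gives
$$
\|U\|\leqslant\|F\|^2\mathrm e^{\varrho},\qquad \psi'\leqslant\psi'(0)\,\mathrm e^{\varrho}.
$$
We also have $\|\Delta'\|\leqslant2\|U\|\|\Delta\|$. As long as $\vartheta\leqslant\theta$ and $\mathrm e^{\varrho}\leqslant2$, the hypothesis of (b) thus implies
$$
\varrho(\vartheta)\leqslant\theta\delta\,\mathrm e^{4\theta\|F\|^2}<\tfrac12<\ln2 .
$$
By continuity, $\psi'\leqslant2\psi'(0)=2\mathbf EQ$ throughout $[0,\min(\theta,\theta_*))$. Hence, $\theta<\theta_*$ and $\psi(\theta)\leqslant2\theta\,\mathbf EQ$.

*Step 4: the tail bound.* Let $\theta_*<1$. For $0\leqslant\vartheta<\theta_*$, let $\mathbf P_\vartheta$ be the law of $Q$ tilted by $\mathrm e^{\vartheta Q-\psi(\vartheta)}$. Its mean is $\mu:=\psi'(\vartheta)$, and by (A.1) its variance is at most $2\mu^2$. The Paley–Zygmund and Chebyshev inequalities give
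$$
\mathbf P_\vartheta(Q\geqslant\mu/2)\geqslant\tfrac1{12},\qquad \mathbf P_\vartheta(Q>8\mu)\leqslant\tfrac2{49}<\tfrac1{24}.
$$
If $\psi'(0)\geqslant2r$, the first inequality at $\vartheta=0$ proves (5.1). Otherwise, since $\psi'$ is continuous and unbounded, we can choose $\vartheta$ with $\mu=2r$. As $\psi(\vartheta)\geqslant0$ and $\vartheta<1$,
$$
\mathbf P(Q\geqslant r)\geqslant\mathrm e^{-16r}\,\mathbf P_\vartheta(r\leqslant Q\leqslant16r)\geqslant\tfrac1{24}\mathrm e^{-16r}.
$$

*Step 5: the general case.* The operator $\Psi=FJF^*$ is compact, real and skew-symmetric. Its space is therefore an orthogonal sum of invariant planes and lines. The corresponding parts of $Q$ are nonnegative and commute with each other.

Let $F_n$ be $F$ followed by the projection onto the first $n$ summands, and let $Q_n$ be the associated quadratic variable. Then $Q_n$ increases to $Q$ within a commuting family. Also, $\|F_n\|\leqslant\|F\|$ and $\delta(F_n)\to\delta(F)$. The hypothesis of (a) or (b), being a strict inequality, holds for $F_n$ when $n$ is large. Part (a) follows from $Q\geqslant Q_n$, and part (b) follows by monotone convergence. ∎

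## Appendix B. Proof of Lemma 3

Put $\varsigma:=1/(20m^3)$, and choose $\eta$ so that $\eta+6\sqrt{2\eta\#\Omega}\leqslant\epsilon\varsigma$. Since $\mathcal B\succcurlyeq\frac12I$, the inequality (6.5) gives $|z^{j,l}|\leqslant2$ for all $j$ and $l$.

Let $l'\neq l$. Choose $w\in\Omega$ maximizing $w^{\mathrm T}(l-l')$, and put $j:=l'-w$. Then $l'\in j+\Omega$ and $l\notin j+\Omega$, so that (6.5) gives $|q_{l'l}|^2\leqslant2\eta$.

Hence, $z^{j,j+w}$ differs by at most $\sqrt{2\eta\#\Omega}$ from the vector whose only nonzero block is $q_{j+w,j+w}$, in position $w$. Write $q_j:=q_{jj}$. Using $\|\mathcal B\|\leqslant\frac32$ in (6.5), we obtain
$$
\big|q_{j+w}^{\mathrm T}\mathcal B_{ww'}q_{j+w'}-\mathbf 1_{\{w=w'\}}\big|\leqslant\epsilon\varsigma,\qquad w,w'\in\Omega .
$$
Take in turn $w=w'=0$, then $w=w'=w_{nn'}$, and then $(w,w')=(0,\mathbf e_k)$. Since $j$ is arbitrary,
$$
\big||q_j|^2-1\big|\leqslant\varsigma,\qquad |(q_j)_n(q_j)_{n'}|\leqslant\varsigma\quad(n\neq n'),\qquad |q_j^{\mathrm T}C_kq_{j+\mathbf e_k}|\leqslant\varsigma . \tag{B.1}
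$$

Let $\alpha_j$ be the index of an entry of $q_j$ with the largest modulus. This modulus is at least $1/\sqrt{2m}$, so every other entry has modulus at most $m\varsigma$. The largest modulus is then within $2\varsigma$ of $1$. Thus $q_j$ is within $(m^2+2)\varsigma<\frac1{10}$ of $\pm e_{\alpha_j}$ in the $\ell^1$-norm.

The entries of $C_k$ lie in $[0,1]$, so the last inequality in (B.1) gives
$$
C_k(\alpha_j,\alpha_{j+\mathbf e_k})\leqslant\varsigma+1.1^2-1<1 .
$$
This entry is therefore zero, and $\alpha$ is a tiling. ∎
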